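\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SD}{\mathcal{S}_D}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Stochastic Search with an Arbitrary Sequence of States:\\ Sharp Almost Sure Rates from Functions and from Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic search when a state is revealed before each decision. Hannah, Powell and Blei showed that the minimizer of a weighted sample average converges almost surely at a fixed state, provided that the average itself converges. We construct weights that need no such proviso and allow the states to depend on the past in any way. The resulting decisions satisfy an error bound at all times and all query states at once. The bound depends on the states only through local visit counts, allows heavy tails, and adapts to the unknown variation of the objective with the state. For objectives with quadratic growth we obtain a dimension-free bound of the same kind from one stochastic subgradient per iteration, without separability or smoothness. Lower bounds show that the rates are sharp. They also separate the two kinds of feedback: for general convex objectives in six or more dimensions, no gradient-based method can adapt as the function-based method does.
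\end{abstract}

\section{Introduction}\label{sec:intro}
In stochastic search with a state variable, we see a state $s$, choose a decision $x\in\X\subset\R^d$, and pay a cost $F(x,s,Z)$ that depends on a random outcome $Z$. The aim is to solve
\begin{equation}\label{eq:problem}
\min_{x\in\X}F(x|s),\qquad F(x|s)=\E\left[F(x,s,Z)\mid S=s\right],
\end{equation}
for each $s$ in a compact set $\SD$ of query states. The data come from earlier states $S_0,\dots,S_{n-1}$, none of which need equal $s$. Hannah, Powell and Blei \cite{HPB} formulated this problem and distinguished two kinds of method.
\begin{itemize}
\item {\bf Function-based optimization} sees the whole cost function $F(\cdot,S_i,Z_{i+1})$ after iteration $i$.
\item {\bf Gradient-based optimization} commits to a decision $x_i$ and sees one stochastic gradient there.
\end{itemize}

Their main theorem \cite[Theorem 3.1]{HPB} concerns the minimizer $x_n^*(s)$ of a weighted average of the observed cost functions. If the costs are convex, the optimum $x^*(s)$ is unique, and the weighted average converges to $F(\cdot|s)$, then $x_n^*(s)\to x^*(s)$ almost surely for each fixed $s$. The last hypothesis carries the statistical difficulty, and later work verifies it for independent or mixing data \cite{BK}. In applications, however, states have trends and seasons and respond to earlier outcomes and decisions. In the wind commitment problem of \cite{HPB}, the outcome of one hour is part of the state of the next.

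We place no restriction on how the states evolve. Write $\Delta(x|s)$ for the optimality gap in (\ref{eq:problem}), $N_n(s,r)$ for the number of observed states within distance $r$ of $s$, and $\omega(s,r)$ for the amount by which the objective changes over that distance. Suppose that the Lipschitz constant of the cost has a bounded moment of order $q\in(1,2]$. Our main result, Theorem \ref{thm:main}, gives weights for which
\begin{equation}\label{eq:informal}
\Delta(x_n^*(s)|s)\ \lesssim\ \min_r\left\{\omega(s,3r)+\left(\frac{d+\ell}{N_n(s,r)}\right)^{1-1/q}\right\}\qquad\text{for all $n$ and all $s\in\SD$.}
\end{equation}
Here $\ell$ is essentially the metric entropy of $\SD$ at scale $r$, and the range of $r$ is specified in the theorem. The weights do not depend on $\omega$, and neither convexity nor uniqueness is required. If the moment condition fails, the same weights remain consistent under first moment conditions.

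We make two further contributions. Theorem \ref{thm:grad} gives an analogue of (\ref{eq:informal}), without $d$, for gradient-based optimization under quadratic growth. The corresponding result in \cite[Theorem 4.1]{HPB} is convergence in probability for separable, smooth, strongly convex objectives, assuming consistent slope estimates. Theorem \ref{thm:gap} shows that for general convex objectives no such analogue exists.

Section \ref{sec:lit} places these results among earlier ones. Sections \ref{sec:fun} and \ref{sec:grad} treat function-based and gradient-based optimization, each with an algorithm followed by its analysis. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:disc} discusses what remains open.

\section{Literature review}\label{sec:lit}
Three communities have studied parts of this problem.

In operations research, Bertsimas and Kallus \cite{BK} proved almost sure convergence at almost every state for nearest neighbor, kernel and local linear weights. They treat independent and mixing samples, using laws of large numbers of Walk \cite{Walk}. Finite sample guarantees under further assumptions on the sampling law appear in \cite{BM,KBL}. Cao, Hu and Hu \cite{CHH} obtain almost sure convergence and mean square rates for kernel stochastic approximation. Their iteration is aimed at one conditioning value and assumes smooth densities.

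In statistics, Kulkarni, Posner and Sandilya \cite{KPS} constructed regression estimates that are consistent for arbitrary covariate processes. The work closest to Theorem \ref{thm:main} is that of Delattre and Ga\"iffas \cite{DG}, who use Lepski's method \cite{Lepski} with martingale errors and express the rate through local visit counts. They estimate a scalar regression function at one fixed point and one stopping time, under sub-Gaussian noise. Kpotufe and Garg \cite{KG} adapt at all points of a metric space at once, for independent samples. Theorem \ref{thm:main} treats general decision problems with heavy tails and arbitrary states, uniformly in the state and in time. Its selection rule is a version of that of Goldenshluger and Lepski \cite{GL}, and its truncation follows the truncated mean of \cite{BCL}.

In online learning, arbitrary state sequences are standard \cite{HM,KC,LGW}. The work closest to Theorem \ref{thm:grad} is that of Liautaud, Gaillard and Wintenberger \cite{LGW}, who combine local learners on a tree and adapt to local smoothness. These papers bound cumulative regret, which does not control the decision at a given state. Regret on time intervals under heavy tails is studied in \cite{Agg}. Our gradient method borrows sleeping experts \cite{FSSW}, multiplicative updates with a learning rate for each expert \cite{GSE}, the sharing of one gradient among many learners \cite{EK}, Catoni's influence function \cite{Catoni}, auxiliary iterates \cite{NJLS}, and epochs on shrinking balls \cite{HK}.

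To our knowledge, the uniform adaptive bounds for arbitrary states and the separation between the two kinds of feedback are new.

\section{Function-based optimization with arbitrary states}\label{sec:fun}
The state space $\mathcal S$ is a metric space with closed balls $U(s,r)$, and $\SD\subset\mathcal S$ is compact. The decision set $\X\subset\R^d$ is compact, has Euclidean diameter at most $D>0$, and contains a reference point $x^\circ$. Let $\Lambda(s,z)$ be the Lipschitz constant of $F(\cdot,s,z)$ on $\X$, and put $\Lambda_i=\Lambda(S_i,Z_{i+1})$. For a function $f$ on $\X$, let $\osc f=\sup f-\inf f$. Define
\begin{gather*}
\Delta(x|s)=F(x|s)-\min_{\X}F(\cdot|s),\qquad N_n(s,r)=\#\{i<n:S_i\in U(s,r)\},\\
\omega(s,r)=\sup_{t\in U(s,r)}\osc\big(F(\cdot|t)-F(\cdot|s)\big).
\end{gather*}
Minimizers are chosen measurably, and ties are broken in a fixed order.

\subsection{Algorithm for function-based optimization}
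For $k\ge0$ put $r_k=2^{-k}$ and fix a smallest $r_k$-net $\N_k$ of $\SD$. The \emph{cells} of \emph{level} $k$ are the balls of radius $2r_k$ centered in $\N_k$. Let $B_k(s)$ be the one whose center is nearest to $s$. Then
\begin{equation}\label{eq:cells}
U(s,r_k)\subset B_k(s)\subset U(s,3r_k),\qquad s\in\SD.
\end{equation}
The algorithm has inputs $G>0$, $q\in(1,2]$ and $\delta\in(0,1)$. Put $\gamma=1-1/q$ and, for integers $j,N\ge0$,
\begin{gather*}
\tau_j=G2^{j/q},\qquad a_j=2^{-j}\tau_j=G2^{-j\gamma},\qquad
L_{k,j}=\left\lceil\log\frac{|\N_k|}{\delta}+k+2\log(j+1)\right\rceil+4,\\
\ell_k(N)=\log\frac{|\N_k|}{\delta}+k+2\log\log_2(4N+4)+5.
\end{gather*}
These choices give
\begin{equation}\label{eq:union}
L_{k,j}\le\ell_k(N)\ \text{ if }2^j\le2N,\qquad\qquad
\sum_{l\ge k}\sum_{j\ge0}8|\N_l|e^{-L_{l,j}}\le\delta e^{-k}.
\end{equation}
Given $n$ observations and a query state $s$, proceed as follows.

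\paragraph{Step 1: Form local averages.} Put $T_{k,j}=2^j(d+L_{k,j})$. If a cell $B$ of level $k$ has been visited at least $T_{k,j}$ times, let $I$ be the set of its first $T_{k,j}$ visit times and define
\[
\bar F_{B,j}(x)=\frac1{T_{k,j}}\sum_{i\in I}\1\{\Lambda_i\le\tau_j\}\,F(x,S_i,Z_{i+1}).
\]

\paragraph{Step 2: Solve one problem per level.} Let $j(k)$ be the largest $j$ for which $\bar F_{B_k(s),j}$ is available. Level $k$ is \emph{admissible} if $j(k)$ exists and $2^{j(k)}\ge k+1$. Only finitely many levels are admissible. For these, set $\bar F_k=\bar F_{B_k(s),j(k)}$, let $\hat x_k$ minimize $\bar F_k$, and put
\[
\varepsilon_k=41Da_{j(k)},\qquad R(k,l)=\bar F_l(\hat x_k)-\bar F_l(\hat x_l).
\]

\paragraph{Step 3: Select a level.} With $k$ and $l$ ranging over admissible levels, let $\hat k$ minimize
\begin{equation}\label{eq:select}
\Phi(k)=\varepsilon_k+\max_{l\ge k}\big(R(k,l)-\varepsilon_l\big)_+ .
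\end{equation}
Report $x_n^*(s)=\hat x_{\hat k}$, or $x^\circ$ if no level is admissible.

\medskip
The reported decision minimizes a nonnegatively weighted sum of observed cost functions. Thus this is the function-based method of \cite{HPB} with new weights. For convex problems, Step 2 consists of convex programs.

\subsection{Convergence analysis}
We use the following assumptions.

\smallskip
{\bf (A3.1)} There are a filtration $(\F_i)$ and a Markov kernel $Q$ such that $S_i$ is $\F_i$-measurable, $Z_{i+1}$ is $\F_{i+1}$-measurable, and the law of $Z_{i+1}$ given $\F_i$ is $Q(\cdot|S_i)$.

\smallskip
{\bf (A3.2)} $F$ is measurable and is Lipschitz in $x$. For every $s$, both $F(x^\circ,s,\cdot)$ and $\Lambda(s,\cdot)$ are $Q(\cdot|s)$-integrable, and $F(x|s)=\int F(x,s,z)\,Q(dz|s)$.

\smallskip
{\bf (A3.3)} $\int\Lambda(s,z)^q\,Q(dz|s)\le G^q$ for every $s$.

\smallskip
Assumption (A3.1) says that the state determines the law of the next outcome. The next state may be any function of the history. Assumption (A3.3) is needed only for rates. In its absence we use the tail function
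\[
\kappa(t,A)=\int\Lambda(t,z)\1\{\Lambda(t,z)>A\}\,Q(dz|t).
\]
Call $s$ \emph{regular} if $\omega(s,r)+\sup_{t\in U(s,r)}\kappa(t,A)\to0$ as $r\to0$ and $A\to\infty$. Call $s$ \emph{recurrent} if $N_n(s,r)\to\infty$ for every $r>0$. The set of recurrent states is closed and may be random.

\begin{theorem}\label{thm:main}
Assume (A3.1) and (A3.2).
\begin{enumerate}
\item[(a)] Under (A3.3) there is a random level $K\ge0$, with $\p(K>k)\le\delta e^{-k}$ for all $k\ge0$, such that
\begin{equation}\label{eq:main}
\Delta(x_n^*(s)|s)\le3\,\omega(s,3r_k)+232\,GD\left(\frac{d+\ell_k(N)}{N}\right)^{\gamma},\qquad N=N_n(s,r_k),
\end{equation}
for all $n$, all $s\in\SD$ and all $k\ge K$ with $N\ge2(k+1)(d+\ell_k(N))$.
\item[(b)] For any inputs $G,q,\delta$, almost surely every regular recurrent $s\in\SD$ satisfies
\[
\Delta(x_n^*(s')|s)\to0\qquad\text{as }n\to\infty\text{ and }s'\to s\text{ in }\SD,
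\]
with $s'=s$ allowed. If every $s\in\SD$ is regular and has a unique optimum $x^*(s)$, then almost surely $x_n^*(s)\to x^*(s)$ uniformly over the recurrent states in $\SD$.
\item[(c)] Suppose that $\mathcal S=\R^p$, that the pairs $(S_i,Z_{i+1})$ are i.i.d.\ with $S_i\sim\mu$, and that $\E\Lambda_0<\infty$. For any inputs, almost surely $\Delta(x_n^*(s)|s)\to0$ for $\mu$-almost every $s\in\SD$.
\end{enumerate}
\end{theorem}

Part (a) is the main statement. The level $K$ is finite almost surely, and is zero with probability at least $1-\delta$. For example, let $\SD=[0,1]^p$ and $\omega(s,r)\le Hr^\beta$, with $H$ and $\beta\in(0,1]$ unknown. Suppose that $N_n(s,r)\asymp nr^p$ uniformly in $s$ for $r\asymp(\log n/n)^{\gamma/(\beta+p\gamma)}$. Then
\begin{equation}\label{eq:holder}
\sup_{s\in\SD}\Delta(x_n^*(s)|s)=O\left(\Big(\frac{\log n}{n}\Big)^{\beta\gamma/(\beta+p\gamma)}\right)\quad\text{almost surely.}
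\end{equation}
For $q=2$ the exponent is $\beta/(2\beta+p)$. Part (c) is the type of guarantee known for nearest neighbor weights \cite{BK}. We include it to show that the new weights retain it.

The proof uses three lemmas. Write $\E_i=\E[\,\cdot\,|\F_i]$. Recall Ville's inequality: a nonnegative supermartingale with initial value at most $1$ ever exceeds $e^y$ with probability at most $e^{-y}$.

\begin{lemma}\label{lem:mart}
Let $Y_i$ be $\F_{i+1}$-measurable, with $|Y_i|\le1$ and $\sum_i\E_iY_i^2\le L$ for a constant $L$. With probability at least $1-e^{-y}$, we have $\sum_{i<n}(Y_i-\E_iY_i)\le L+y$ for all $n$.
\end{lemma}
\begin{proof}
Since $e^a\le1+a+a^2$ for $|a|\le1$, the process $\exp\sum_{i<n}(Y_i-\E_iY_i-\E_iY_i^2)$ is a supermartingale. Apply Ville's inequality.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $f_i$ be $\F_{i+1}$-measurable random functions on $\X$ with $f_i(x^\circ)=0$ and Lipschitz constants $\lambda_i$. Suppose that $\lambda_i\le A$ and $\sum_i\E_i\lambda_i^2\le A^2L$, for constants $A>0$ and $L\ge d$. With probability at least $1-e^{-L}$,
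\[
\osc\sum_{i<n}(f_i-\E_if_i)\le40ADL\qquad\text{for all }n.
\]
\end{lemma}
\begin{proof}
We use chaining. Put $\X_0=\{x^\circ\}$. For $l\ge1$, a volume comparison gives a $D2^{-l}$-net $\X_l\subset\X$ with at most $(1+2^{l+1})^d\le e^{2ld}$ points. Link each $x\in\X_l$ to some $x'\in\X_{l-1}$ within distance $D2^{1-l}$. Apply Lemma \ref{lem:mart} to $\pm(f_i(x)-f_i(x'))/(AD2^{1-l})$ with $y=L+4ld$. The total failure probability is at most $2e^{-L}\sum_{l\ge1}e^{-2ld}\le e^{-L}$. If there is no failure, summing over links gives
\[
\Big|\sum_{i<n}(f_i-\E_if_i)(x)\Big|\le\sum_{l\ge1}AD2^{1-l}(2L+4ld)\le20ADL
\]
on $\bigcup_l\X_l$. By continuity this holds on $\X$.
\end{proof}

\begin{lemma}\label{lem:select}
On a finite set of levels, let $\varepsilon_l\ge0$ and $R(l,l)=0$, and let $\hat k$ minimize (\ref{eq:select}). Fix a level $k$ and $\eta\ge0$. If numbers $e_l\ge0$ satisfy $|R(k',l)-e_{k'}|\le\varepsilon_l+\eta$ whenever $l\ge\max(k,k')$, then $e_{\hat k}\le4\varepsilon_k+3\eta$.
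\end{lemma}
\begin{proof}
Taking $k'=l$ gives $e_l\le\varepsilon_l+\eta$ for $l\ge k$. Hence $R(k,l)-\varepsilon_l\le e_k+\eta\le\varepsilon_k+2\eta$ for $l\ge k$, and $\Phi(\hat k)\le\Phi(k)\le2\varepsilon_k+2\eta$. If $\hat k\ge k$, then $e_{\hat k}\le\varepsilon_{\hat k}+\eta\le\Phi(\hat k)+\eta$. If $\hat k<k$, then $e_{\hat k}\le R(\hat k,k)+\varepsilon_k+\eta\le\Phi(\hat k)+2\varepsilon_k+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For any state $s$, the number $\min\bar F_l-\min F(\cdot|s)$ lies between the infimum and supremum of $\bar F_l-F(\cdot|s)$. Therefore $|R(k',l)-\Delta(\hat x_{k'}|s)|\le\osc(\bar F_l-F(\cdot|s))$. By Lemma \ref{lem:select}, for any admissible $k$,
\begin{equation}\label{eq:reduce}
\osc(\bar F_l-F(\cdot|s))\le\varepsilon_l+\eta\ \text{ for all admissible }l\ge k
\quad\Longrightarrow\quad\Delta(\hat x_{\hat k}|s)\le4\varepsilon_k+3\eta.
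\end{equation}

Fix a cell $B$ of level $k$ and an index $j$. Write $L=d+L_{k,j}$ and $T=2^jL$. Let $I$ consist of the first $T$ visits to $B$, or of all visits if there are fewer. Then $\{i\in I\}\in\F_i$. Put
\[
f_i(x)=\1\{i\in I,\ \Lambda_i\le\tau_j\}\big(F(x,S_i,Z_{i+1})-F(x^\circ,S_i,Z_{i+1})\big).
\]
Once $\bar F_{B,j}$ is available, it differs from $T^{-1}\sum_if_i$ by a constant. In each part we apply Lemma \ref{lem:chain} at most once to each pair $(B,j)$. Let $K$ be the first level from which none of these applications fails. By (\ref{eq:union}), $\p(K>k)\le\delta e^{-k}$.

\smallskip
{\bf Part (a).} By (A3.3), $\sum_i\E_i\lambda_i^2\le TG^q\tau_j^{2-q}=\tau_j^2L$. We may therefore take $A=\tau_j$, which bounds the oscillation of $T^{-1}\sum_i(f_i-\E_if_i)$ by $40Da_j$. For $i\in I$,
\[
\osc(\E_if_i-F(\cdot|S_i))\le D\kappa(S_i,\tau_j)\le DG^q\tau_j^{1-q}=Da_j.
\]
By (\ref{eq:cells}), the premise of (\ref{eq:reduce}) holds for $k\ge K$ with $\eta=\omega(s,3r_k)$.

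It remains to estimate $\varepsilon_k$. Write $\ell=\ell_k(N)$. Since $T_{k,0}\le d+\ell\le N$, there is a largest $j$ with $T_{k,j}\le N$. It satisfies $2^{j+1}\le2N$, so (\ref{eq:union}) gives $N<T_{k,j+1}\le2^{j+1}(d+\ell)$. The cell $B_k(s)$ has had at least $N$ visits, so
\[
2^{j(k)}\ge2^j>\frac{N}{2(d+\ell)}\ge k+1.
\]
Thus $k$ is admissible and $4\varepsilon_k\le164\sqrt2\,GD((d+\ell)/N)^\gamma$. This proves (\ref{eq:main}).

\smallskip
{\bf Part (b).} Let $\Gamma_B=\sup_{t\in B}\kappa(t,0)$. If this is finite, then $\sum_i\E_i\lambda_i^2\le T\tau_j\Gamma_B$, and we take $A=\tau_j+(2^j\tau_j\Gamma_B)^{1/2}$. For cells of level at least $K$ and every $s$, this gives
\begin{equation}\label{eq:ui}
\osc(\bar F_{B,j}-F(\cdot|s))\le40D\big(a_j+\sqrt{a_j\Gamma_B}\big)+D\sup_{t\in B}\kappa(t,\tau_j)+\sup_{t\in B}\osc(F(\cdot|t)-F(\cdot|s)).
\end{equation}
Let $s$ be regular and recurrent. Let $\eta_k$ be the supremum of the right side over cells $B\subset U(s,4r_k)$ and indices $j$ with $2^j\ge k+1$. Since $\kappa(t,0)\le A+\kappa(t,A)$ for every $A$, regularity bounds $\Gamma_B$ near $s$ and gives $\eta_k\to0$.

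Fix $k\ge K$, and let the query state $s'$ be within $r_k/2$ of $s$. Then $U(s,r_k/2)\subset B_k(s')$, and $B_l(s')\subset U(s,4r_k)$ for $l\ge k$. By recurrence, level $k$ is eventually admissible and $\varepsilon_k\to0$ as $n\to\infty$, uniformly in such $s'$. Now (\ref{eq:reduce}) gives $\limsup_n\sup_{s'}\Delta(x_n^*(s')|s)\le3\eta_k$. Letting $k\to\infty$ proves the first claim.

For the second claim, regularity, uniqueness and compactness of $\X$ make $x^*$ continuous on $\SD$. If uniform convergence failed, there would be times $n_l\to\infty$ and recurrent states $s_l\to s$ in $\SD$ with $|x_{n_l}^*(s_l)-x^*(s_l)|$ bounded away from zero. But $s$ is recurrent, so the first claim shows that both terms tend to $x^*(s)$.

\smallskip
{\bf Part (c).} For a cell with $\mu(B)>0$, let $\E_B$ denote the $\mu$-average over $t\in B$. Replace $\F_i$ by the $\sigma$-field generated by the first $i$ pairs and by $\1\{S_i\in B\}$. Repeating the derivation of (\ref{eq:ui}), now with $\Gamma_B=\E_B\kappa(t,0)$, gives
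\[
\osc\big(\bar F_{B,j}-\E_B[F(\cdot|t)-F(x^\circ|t)]\big)\le40D\big(a_j+\sqrt{a_j\Gamma_B}\big)+D\,\E_B\kappa(t,\tau_j).
\]
We use Morse's covering theorem \cite{Morse} in the following form. If each point $s$ of a bounded subset of $\R^p$ is assigned a convex set lying between $U(s,r_s)$ and $U(s,3r_s)$, with $0<r_s\le1$, then the subset is covered by at most $c(p)$ families of pairwise disjoint assigned sets. With (\ref{eq:cells}), this yields
\[
\mu\Big\{s\in\SD:\sup_k\E_{B_k(s)}|f|>y\Big\}\le c(p)\|f\|_{L^1(\mu)}/y.
\]
Continuous functions are dense in $L^1(\mu)$. Hence $\E_{B_k(s)}f\to f(s)$ for $\mu$-almost every $s\in\SD$ whenever $f$ is integrable.

Apply this to $\kappa(t,A)$ for integers $A\ge0$, and to $F(x|t)-F(x^\circ|t)$ for $x$ in a countable dense subset of $\X$. For almost every $s$, the numbers $\Gamma_{B_k(s)}$ are bounded and $\E_{B_k(s)}\kappa(t,\tau_j)\to0$ as $k,j\to\infty$. The functions $\E_{B_k(s)}[F(\cdot|t)-F(x^\circ|t)]$ then have a common Lipschitz constant, so they converge uniformly to $F(\cdot|s)-F(x^\circ|s)$. Thus, for $k\ge K$, the premise of (\ref{eq:reduce}) holds with some $\eta_k\to0$. Almost surely every cell of positive measure is visited infinitely often, and we conclude as in part (b).
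\end{proof}

\section{Gradient-based optimization with arbitrary states}\label{sec:grad}
A state $S_i$ lies in cells of many levels, and each of them would like a gradient at a different decision. Dividing the iterations among the levels would leave each with only a fraction of its data. We instead choose one decision whose gradient serves all of them. Throughout this section $\X$ is convex, $\Pi_C$ is the projection onto $C$, and $g_i$ is the gradient observed at $x_i$.

\subsection{Algorithm for gradient-based optimization}
There is one more input, a growth parameter $m\in(0,2G/D]$. A cell of level $k$ ignores times $i<k$ and divides its remaining visits into consecutive \emph{epochs} $j=0,1,\dots$ of lengths $2^jL_{k,j}$. Let $\bar x_j$ be the average of the decisions $x_i$ made during its epoch $j$.

Each epoch of each cell has two \emph{learners}. A learner has a closed convex set $C\subset\X$, a starting point $c\in C$, and a radius $\rho$ such that $|x-c|\le\rho$ on $C$. The \emph{wide} learner has $(C,c,\rho)=(\X,x^\circ,4D)$. The \emph{narrow} learner has $(C_j,c_j,\rho_j)$, where $\rho_j=200a_j/m$, $C_0=\X$, $c_0=x^\circ$, and
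\[
c_{j+1}=\Pi_{C_j}(\bar x_j),\qquad C_{j+1}=\{x\in C_j:|x-c_{j+1}|\le\rho_{j+1}\}.
\]
For a given learner we abbreviate $L=L_{k,j}$, $T=2^jL$ and $\tau=\tau_j$. It keeps a point $z$, initially $c$, and a weight $W$, initially $e^{-L}$.

\paragraph{Step 1: Observe $S_i$.} The \emph{active} learners are those of the current epochs of the cells that contain $S_i$ and have level at most $i$.

\paragraph{Step 2: Choose $x_i$ and observe $g_i$.} If no learner is active, take $x_i=x^\circ$. Otherwise, summing over the active learners, take
\begin{equation}\label{eq:play}
x_i=\frac{\sum Wz/(\tau\rho)}{\sum W/(\tau\rho)}.
\end{equation}

\paragraph{Step 3: Update the active learners.} Let $\psi(y)=1+y+|y|^q$. Each active learner computes
\[
y_i=\frac{\ip{g_i}{x_i-z}}{\tau\rho},\qquad h_i=2^{-j}\left(\frac{|x_i-z|}{\rho}\right)^q,
\]
and sets
\[
W\leftarrow W\big(\psi(y_i)-h_i\big),\qquad z\leftarrow\Pi_C\Big(z-\frac{\rho}{\tau L}\,g_i\1\{|g_i|\le\tau\}\Big).
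\]

\paragraph{Step 4: Answer a query $s$ at time $n$.} For $0\le k\le n$, let $J$ be the number of epochs completed by $B_k(s)$. Put $\hat x_k=c_J$ and $\varepsilon_k=\rho_J$. Choose $\hat k$ by (\ref{eq:select}) with $R(k,l)=|\hat x_k-\hat x_l|$, and report $x_n^*(s)=\hat x_{\hat k}$. If $J\ge1$, we also write $\bar x_{n,k}(s)=\bar x_{J-1}$.

\medskip
The weights stay positive, so $x_i\in\X$. Indeed, $\psi\ge3/4$, because $|y|^q\ge y^2$ for $|y|\le1$ and $|y|^q\ge|y|$ otherwise. Also $h_i\le1/4$, because $h_i\le4^{-q}$ for a wide learner and $h_i\le2^{j(q-2)}100^{-q}$ for a narrow one.

\subsection{Convergence analysis}
We keep (A3.1) and (A3.2) and add the following.

\smallskip
{\bf (A4.1)} Each $F(\cdot|s)$ is convex, $g_i$ is $\F_{i+1}$-measurable, and $\bar g_i=\E_ig_i$ satisfies $F(x_i|S_i)-F(u|S_i)\le\ip{\bar g_i}{x_i-u}$ for all $u\in\X$.

\smallskip
{\bf (A4.2)} $\E_i|g_i|^q\le G^q$.

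\smallskip
Both hold under (A3.3) if the costs are convex and $g_i$ is a subgradient of the observed cost with $|g_i|\le\Lambda_i$.

To measure bias, let $b(u,s,r)$ be the smallest $b\in[0,\infty]$ such that
\begin{equation}\label{eq:b}
F(x|t)-F(u|t)\ge m\big(|x-u|^2-b^2\big)\qquad\text{for all }x\in\X,\ t\in U(s,r).
\end{equation}

\begin{theorem}\label{thm:grad}
Assume (A4.1) and (A4.2). There is a random level $K\ge0$, with $\p(K>k)\le\delta e^{-k}$ for all $k\ge0$, such that the following hold for all $n$, all $s\in\SD$ and all $k\ge K$ with $N=N_n(s,r_k)\ge2\ell_k(N)$:
\begin{align}
\Delta(\bar x_{n,k}(s)|s)&\le\omega(s,3r_k)+102\,GD\left(\frac{\ell_k(N)}N\right)^\gamma,\label{eq:gconvex}\\
|x_n^*(s)-u|&\le12\,b(u,s,3r_k)+1200\,\frac Gm\left(\frac{\ell_k(N)}N\right)^\gamma\qquad\text{for every }u\in\X.\label{eq:gstrong}
\end{align}
\end{theorem}

In (\ref{eq:gconvex}) the user chooses the level. In (\ref{eq:gstrong}) a single decision satisfies the bound for all levels. We record two estimates of $b$ at $u=x^*(s)$.

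First, suppose that $\Delta(x|s)\ge2m|x-x^*(s)|^2$ and that $F(\cdot|t)-F(\cdot|s)$ is $w$-Lipschitz for $t\in U(s,r)$. Since $2mv^2-wv\ge mv^2-w^2/(4m)$ for all $v$,
\begin{equation}\label{eq:bw}
b(x^*(s),s,r)\le\frac{w}{2m}.
\end{equation}
Under the strong convexity and smoothness hypotheses of \cite[Theorem 4.1]{HPB}, this is $O(r)$ for small enough $m$. Then (\ref{eq:gstrong}) gives almost sure convergence, with a rate, at every recurrent query state.

Second, suppose that $2m|x-x^*(t)|^2\le\Delta(x|t)\le m'|x-x^*(t)|^2$ for all $x$ and $t$. The inequality $|x-u|^2\le2|x-x^*(t)|^2+2|x^*(t)-u|^2$ gives
\[
b(x^*(s),s,r)\le\sqrt{2+m'/m}\,\sup_{t\in U(s,r)}|x^*(t)-x^*(s)|.
\]
In this case the objective may be discontinuous in the state, as long as the optimal decision is continuous.

The next two lemmas concern one learner. Let $I$ be the set of times in its epoch and $z_i$ its point at time $i$. Their conclusions are asserted on the event that the epoch is completed.

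\begin{lemma}\label{lem:learner}
Outside an event of probability at most $2e^{-L}$,
\[
\frac1T\sum_{i\in I}\ip{\bar g_i}{z_i-u}\le9\rho a_j\qquad\text{for all }u\in C.
\]
\end{lemma}
\begin{proof}
All sums are over $I$, and Lemma \ref{lem:mart} is applied with $Y_i=0$ for $i\notin I$. Put $\tilde g_i=g_i\1\{|g_i|\le\tau\}$ and $\xi_i=\E_i\tilde g_i-\tilde g_i$. By (A4.2),
\[
\E_i|\tilde g_i|^2\le2^{-j}\tau^2,\qquad|\bar g_i-\E_i\tilde g_i|\le a_j.
\]
Let $\sigma=\rho/(\tau L)$. Define auxiliary points $v_i$ that start at $c$ and are updated at times in $I$ by $v\leftarrow\Pi_C(v-\sigma\xi_i)$. Apply Lemma \ref{lem:mart}, with $y=L$, to $|\tilde g_i|^2/\tau^2$ and to $-\ip{\tilde g_i}{z_i-v_i}/(2\rho\tau)$. Outside an event of probability at most $2e^{-L}$,
\[
\sum|\tilde g_i|^2\le3\tau^2L,\qquad\sum\ip{\xi_i}{z_i-v_i}\le4\rho\tau L.
\]
The first bound implies $\sum|\xi_i|^2\le8\tau^2L$.

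Projection does not increase the distance to $u\in C$. Expanding the squared distances of $z_i$ and $v_i$ to $u$ and telescoping therefore gives
\[
\sum\ip{\tilde g_i}{z_i-u}+\sum\ip{\xi_i}{v_i-u}\le\frac{\rho^2}{\sigma}+\frac\sigma2\cdot11\tau^2L\le3\rho\tau L,
\]
where we used $L\ge4$. Finally,
\[
\ip{\bar g_i}{z_i-u}=\ip{\tilde g_i}{z_i-u}+\ip{\xi_i}{v_i-u}+\ip{\xi_i}{z_i-v_i}+\ip{\bar g_i-\E_i\tilde g_i}{z_i-u}.
\]
The last term is at most $2\rho a_j$. Sum over $I$ and use $\tau L=a_jT$.
\end{proof}

The next lemma compares the decisions actually made with the learner's points. Its error scales with their distance and involves only a $q$th moment. This is what lets learners at very different scales share one heavy-tailed gradient.

\begin{lemma}\label{lem:share}
Outside an event of probability at most $2e^{-L}$,
\[
\frac1T\sum_{i\in I}\ip{\bar g_i}{x_i-z_i}\le3\rho a_j\left(1+\frac1T\sum_{i\in I}\frac{|x_i-z_i|^q}{\rho^q}\right).
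\]
\end{lemma}
\begin{proof}
By (\ref{eq:play}), the sum of $Wy_i$ over the active learners is zero. By (A4.2), $\E_i|y_i|^q\le h_i$. Hence the total weight of all learners, including inactive ones, is a nonnegative supermartingale. It starts below $1$ by (\ref{eq:union}). Outside an event of probability at most $e^{-L}$, the weight of our learner therefore never exceeds $e^L$. This weight starts at $e^{-L}$, and $\psi(y_i)-h_i\ge\psi(y_i)e^{-2h_i}$ because $\psi\ge3/4$ and $h_i\le1/4$. Thus
\begin{equation}\label{eq:wealth}
\sum_{i\in I}\log\psi(y_i)\le2L+2\sum_{i\in I}h_i.
\end{equation}

Next, $\psi(y)\psi(-y)=1+2|y|^q+|y|^{2q}-y^2\ge1$, since $q\le2\le2q$. So
\[
\E_i\big[1/\psi(y_i)\big]\le\E_i\psi(-y_i)\le\exp(-\E_iy_i+h_i).
\]
The partial products of $\exp(\E_iy_i-h_i)/\psi(y_i)$ over $i\in I$ thus form a supermartingale. Outside a second event of probability at most $e^{-L}$, they never exceed $e^L$. With (\ref{eq:wealth}), this gives $\sum_{i\in I}\E_iy_i\le3L+3\sum_{i\in I}h_i$. Multiply by $\tau\rho/T$.
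\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Let $K$ be the first level from which neither lemma fails for any learner. Each epoch contributes failure probability at most $8e^{-L_{k,j}}$, so (\ref{eq:union}) gives the bound on $K$. For a learner of level at least $K$ whose epoch is complete, and for all $u\in C$, (A4.1) and the two lemmas give
\begin{equation}\label{eq:epoch}
\frac1T\sum_{i\in I}\big(F(x_i|S_i)-F(u|S_i)\big)\le\rho a_j\left(12+\frac3T\sum_{i\in I}\frac{|x_i-z_i|^q}{\rho^q}\right).
\end{equation}

{\bf Claim 1: if $B_k(s)$ has completed exactly $J$ epochs, then $2^J>N/(2\ell_k(N))$.} The cell has counted at least $N-k$ visits, so $N-k<(2^{J+1}-1)L_{k,J}$. As $k\le L_{k,J}$, we get $N<2^{J+1}L_{k,J}$. If $2^J\le2N$, the claim follows from (\ref{eq:union}). Otherwise it is immediate.

\smallskip
In particular $J\ge1$ under the hypothesis of the theorem. For the wide learner of epoch $J-1$, the right side of (\ref{eq:epoch}) is at most $51Da_{J-1}\le102GD(\ell_k(N)/N)^\gamma$. By convexity and (\ref{eq:cells}), the left side is at least $F(\bar x_{J-1}|s)-F(u|s)-\omega(s,3r_k)$. This proves (\ref{eq:gconvex}).

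Now fix $u\in\X$ and put $b=b(u,s,3r_k)$, which we may assume finite.

\smallskip
{\bf Claim 2: if $l\ge k$ and $B_l(s)$ has completed $J$ epochs, then $|c_J-u|\le\rho_J+4b$.} Suppose that epoch $j$ is complete, $u\in C_j$ and $b\le\rho_j/2$. Let $V^2=T^{-1}\sum_{i\in I}|x_i-u|^2$. The narrow learner has $|z_i-u|\le2\rho_j$, so
\[
\frac{|x_i-z_i|^q}{\rho_j^q}\le1+\frac{|x_i-z_i|^2}{\rho_j^2}\le9+\frac{2|x_i-u|^2}{\rho_j^2}.
\]
By (\ref{eq:b}), (\ref{eq:epoch}) and $a_j=m\rho_j/200$,
\[
V^2-b^2\le\frac{39\rho_j^2+6V^2}{200},\qquad\text{so}\qquad V^2\le\frac{89}{194}\rho_j^2\le\frac{\rho_j^2}2\le\rho_{j+1}^2.
\]
Hence $|c_{j+1}-u|\le|\bar x_j-u|\le V\le\rho_{j+1}$, that is, $u\in C_{j+1}$.

If $u\in C_J$, then $|c_J-u|\le\rho_J$. Otherwise there is $j<J$ with $u\in C_j\setminus C_{j+1}$, and the preceding argument forces $\rho_j<2b$. The sets are nested, so $c_J\in C_j$ and $|c_J-u|\le2\rho_j<4b$. This proves the claim.

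\smallskip
We have $k\le N\le n$, so level $k$ is considered in Step 4. Put $e_l=|\hat x_l-u|$. For $l\ge k$, Claim 2 gives $|R(k',l)-e_{k'}|\le e_l\le\varepsilon_l+4b$. Lemma \ref{lem:select} yields $|x_n^*(s)-u|\le4\varepsilon_k+12b$. By Claim 1, $4\varepsilon_k\le800\sqrt2\,(G/m)(\ell_k(N)/N)^\gamma$, and (\ref{eq:gstrong}) follows.
\end{proof}

If only convergence is wanted, the gradients need not be shared and (A4.2) can be dropped.

\begin{proposition}
Assume (A4.1) and $|g_i|\le\Lambda_i$. There is a gradient-based algorithm that satisfies the conclusions of Theorem \ref{thm:main}(b).
\end{proposition}
\begin{proof}
Give each cell of level $k$ a single wide learner, with $q=2$, $G=k+1$ and the smallest $j$ such that $2^j\ge(k+1)^4$. Then $a_j\le1/(k+1)$. List the cells by level. Assign time $i$ to the first cell of level at most $i$ that contains $S_i$ and whose learner has not finished. Play that learner's point and update it with $g_i\1\{|g_i|\le k+1\}$. If there is no such cell, play $x^\circ$.

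Lemma \ref{lem:learner} used only adaptedness and the moment bound, so it applies to these truncated gradients. By (\ref{eq:union}), almost surely all but finitely many finished cells $B$ have an average decision $\bar x$ with
\[
\Delta(\bar x|s)\le\frac{36D}{k+1}+D\sup_{t\in B}\kappa(t,k+1)+\sup_{t\in B}\osc(F(\cdot|t)-F(\cdot|s))\qquad\text{for all }s,
\]
where $k$ is the level of $B$. At a query $s'$, report the average of the finished cell $B_l(s')$ of highest level, or $x^\circ$ if there is none.

Every cell that is visited infinitely often finishes, since the cells before it use finitely many iterations. So if $s$ is recurrent and $\dist(s,s')\le r_k/2$, the reporting cell eventually has level at least $k$ and lies in $U(s,4r_k)$. This is uniform in $s'$, because level $k$ has finitely many cells. For regular $s$, let $k\to\infty$ in the display. Uniform convergence follows as before.
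\end{proof}

\section{Lower bounds}\label{sec:lower}
Algorithms in this section may be randomized and may know the state sequence in advance.

\subsection{Sharpness of the rates}
The first bound applies to each deterministic state sequence separately.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix a deterministic state sequence, a time $n$, and numbers $r,H>0$, $\beta\in(0,1]$, $\delta\in(0,1/8]$ and $N\ge1$. Let $s_1,\dots,s_M$ be query states at mutual distances greater than $2r$, with $N_n(s_l,r)\le N$. Take any algorithm that observes whole cost functions.
\begin{enumerate}
\item[(a)] For some problem satisfying (A3.1)--(A3.3) and $\omega(s,r')\le H(r')^\beta$ for all $s,r'$, with probability at least $\delta$,
\[
\max_l\Delta(x_n^*(s_l)|s_l)\ge c\min\left\{Hr^\beta,\ GD,\ GD\Big(\frac{d+\log(M/\delta)}N\Big)^\gamma\right\}.
\]
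If the term $d$ is omitted, the problem can be taken convex.
\item[(b)] For some convex problem satisfying (A3.1)--(A3.3) with $D=G/(4m)$ and $b(x^*(s),s,r')\le H(r')^\beta$ for all $s,r'$, with probability at least $\delta$,
\[
\max_l|x_n^*(s_l)-x^*(s_l)|\ge c\min\left\{Hr^\beta,\ \frac Gm,\ \frac Gm\Big(\frac{\log(M/\delta)}N\Big)^\gamma\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi_l(t)=(1-\dist(t,s_l)/r)_+$, let $\theta_1,\dots,\theta_M$ be independent uniform signs, and put $f=\sum_l\theta_l\varphi_l$. The $\varphi_l$ have disjoint supports, and $|f(t)-f(t')|\le2(\dist(t,t')/r)^\beta$. Set
\[
\alpha=\min\left\{\frac12,\ \frac{\log(M/(4\delta))}{2N}\right\},\qquad0<v\le\frac G2\alpha^\gamma.
\]
At a state $t$, let $Z=\theta_lv/\alpha$ with probability $\alpha\varphi_l(t)$, and $Z=0$ otherwise. Then $Z$ has mean $vf(t)$ and $\E|Z|^q\le(G/2)^q$.

Call $l$ \emph{silent} if all outcomes observed in $U(s_l,r)$ are zero. These events are independent, and each has probability at least $(1-\alpha)^N\ge e^{-2\alpha N}\ge4\delta/M$. So some index is silent with probability at least $1-e^{-4\delta}\ge2\delta$. Given the data, the sign of the first silent index is still uniform. Hence, for some fixed choice of signs, with probability at least $\delta$ a scalar decision rule has $\theta_lx_n^*(s_l)\le0$ for some $l$. Note also that $\log(M/(4\delta))\ge\frac13\log(M/\delta)$.

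For (a) without $d$, take $\X=[-D/2,D/2]$, $F=-Zx$ and $v=\min\{G\alpha^\gamma/2,\,Hr^\beta/(2D)\}$. The bound on $\omega$ holds, and a wrong sign costs at least $vD/2$.

For (b), take the same interval, $F=2mx^2-Zx$ and $v=\min\{G\alpha^\gamma/2,\,mHr^\beta\}$. Then $\Lambda\le G/2+|Z|$, so (A3.3) holds. Also $x^*(t)=vf(t)/(4m)\in\X$ and $\Delta(x|t)=2m(x-x^*(t))^2$. The bound on $b$ follows from (\ref{eq:bw}), and a wrong sign gives an error of at least $v/(4m)$.

It remains to obtain the term $d$ in (a). Let $\X$ be a maximal $D/8$-separated subset of a ball of diameter $D$ in $\R^d$, so that $|\X|\ge4^d$. Draw $\theta$ uniformly from $\X$. Put $\alpha=\min\{1,d/(2N)\}$ and $v=\min\{G\alpha^\gamma,Hr^\beta/D\}$. At a state $t$ the outcome is a set $V\subset\X$. With probability $\alpha\varphi_1(t)$ it is \emph{informative}: it contains $\theta$, and contains each other point independently with probability $1/2$. Otherwise $V=\X$. Take
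\[
F(x,t,V)=\frac{vD}{8\alpha}\1\{x\notin V\},\qquad\text{so that}\qquad F(x|t)=\frac{vD}{16}\varphi_1(t)\1\{x\ne\theta\}.
\]
Both (A3.3) and the bound on $\omega$ hold.

By Markov's inequality, with probability at least $1/2$ there are at most $d$ informative outcomes. In that case a point other than $\theta$ lies in all observed sets with probability at least $1-(1-2^{-d})^{4^d-1}\ge1/2$. The posterior of $\theta$ is uniform on the intersection of these sets. So, for some fixed $\theta$, the gap at $s_1$ is $vD/16$ with probability at least $1/8$. Taking the larger of the two lower bounds proves (a).
\end{proof}

Thus the bias, the exponent $\gamma$, the confidence term and the entropy term are needed in (\ref{eq:main}), (\ref{eq:gconvex}) and (\ref{eq:gstrong}). The term $d$ is needed in the generality of Theorem \ref{thm:main}. Taking $M\asymp r^{-p}$ shows that (\ref{eq:holder}) has the exact order, including the logarithm. We do not claim that the remaining terms $k+\log\log N$ of $\ell_k(N)$ are always necessary.

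Recurrence is also needed in Theorem \ref{thm:main}(b). If $N_n(s_1,r)$ stays bounded, then in the linear example with $M=1$ the index is silent forever with positive probability. The two signs then produce the same data, so no algorithm converges almost surely under both.

\subsection{Gradient methods cannot adapt without a growth condition}
One might hope to select the level in (\ref{eq:gconvex}) from the data and so match (\ref{eq:main}). The next result rules this out. Hiding a convex perturbation in a spherical cap is a familiar device; see, for example, Feldman \cite{Feldman}.

\begin{theorem}\label{thm:gap}
Let $\X$ be the unit ball of $\R^d$, $d\ge2$. Let there be two states $s,t$ at distance $1$, with $S_i=s$ for $i<N$ and $S_i=t$ for $i\ge N$. There is $c_d>0$ such that, for all $n>N\ge1$ and every gradient-based algorithm, some convex problem with $\Lambda\le2$ and $|g_i|\le2$ has one of the following properties.
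\begin{enumerate}
\item[(i)] $F(\cdot|t)=F(\cdot|s)$, and $\Delta(x_n^*(s)|s)\ge c_dN^{-1-2/(d-1)}$ with probability at least $3/8$.
\item[(ii)] $\Delta(x_n^*(s)|s)\ge c_dN^{-2/(d-1)}$ with probability at least $3/8$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a unit vector $u$, the cap $\{x\in\X:\ip ux>1-h\}$ lies within distance $\sqrt{2h}$ of $u$. Packing the sphere therefore gives $8N$ unit vectors with disjoint caps, where $h=c_d'N^{-2/(d-1)}\le1$. Draw $u$ uniformly from these vectors. Let the outcomes be independent Bernoulli variables with mean $\alpha=1/(8N)$.

In problem $P_u$ the cost is $-Z\ip ux$ at both states, and the observed gradient is $-Zu$. Problem $P_u'$ adds $(\ip ux-1+h)_+$ to the cost at state $s$ only. This adds $u$ to the observed gradient at $s$ when the decision is in the cap, and changes nothing otherwise.

Run the algorithm on both problems with the same outcomes and internal randomness. Consider the first $N$ decisions that it would make if all gradients were zero. They do not depend on $u$, and they meet at most $N$ caps. With probability at least $3/4$, they miss the cap of $u$ and the first $N$ outcomes are zero. On this event the two runs see the same gradients at all times, so they report the same $x$.

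If $\ip ux\le1-h/2$, the gap in $P_u$ is at least $\alpha h/2$. Otherwise, comparison with the decision $(1-h)u$ shows that the gap at $s$ in $P_u'$ is at least $(1-\alpha)h/2$. One of these two cases has probability at least $3/8$, and this remains true for some fixed $u$.
\end{proof}

Take $q=2$, $\delta=1/8$ and $n=N^4$. In case (i), the bound (\ref{eq:main}) at level $0$ is $O(N^{-2}\sqrt{\log\log N})$. In case (ii), the bound at level $2$ is $O(\sqrt{\log\log N/N})$, since $U(s,3r_2)=\{s\}$. For $d\ge6$, each is smaller than the corresponding lower bound by a power of $N$. Hence no gradient-based algorithm satisfies (\ref{eq:main}) for all convex problems, even with constants depending on $d$ and extra powers of $\log n$.

\section{Discussion}\label{sec:disc}
We replaced the conditional, pointwise convergence theorem of \cite{HPB} by a bound that holds for every state process, at all states and times, with sharp rates. Functions and gradients give the same almost sure convergence for convex problems. They differ in whether the width of the neighborhood can be learned from the data: functions allow it in general, and gradients allow it under quadratic growth but not for all convex objectives.

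The results have limits. They concern the weights constructed here, and say nothing about the kernel or Dirichlet process weights of \cite{HPB}. We assume a compact decision set and Lipschitz costs, which the conditional theorem of \cite{HPB} does not. Assumption (A3.1) requires the state to summarize what the past says about the next outcome, so it neither contains nor is contained in the mixing models of \cite{BK}. The rates require valid inputs $G$ and $q$, and the constants were chosen for short proofs.

Two questions remain. We do not know whether gradient methods can adapt for all convex objectives when $d\le5$. We also do not know whether the term $d$ in (\ref{eq:main}) can be removed for convex costs when the states depend on past outcomes.

\end{document}
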